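# Kleene Realizability: Models and Completeness for Simply Typed λProlog and Fragments of Intuitionistic Logic

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Preface · 2 Syntax of the Logic and the Programming Language · 3 Semantics · 4 Completeness · 5 Some alternative models · References

### Abstract

This paper proves that resolution for higher-order hereditarily Harrop formulae is complete for Kleene's number realizability, without oracles. A closed query succeeds exactly when it has a uniform realizer over intensional, Henkin-style models of Church's type theory. Completeness of intuitionistic provability extends to hypotheses with existential heads, and with disjunctive heads outside the scope of their universal quantifiers. For first-order formulae of this kind, one arithmetical substitution per signature detects every unprovable formula. A second construction admits $\bot$ in heads, provided disjunctive heads are excluded and the domain may vary.

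We then consider all sets of connectives containing implication and a quantifier, and determine those for which intuitionistic predicate logic with function symbols is complete for realizability. For arithmetical instances the maximal sets are $\{\supset,\wedge,\forall,\exists\}$ and $\{\supset,\wedge,\vee,\exists\}$. The metatheory is classical.

## 1 Preface

λProlog rests on the higher-order hereditarily Harrop formulae (HOHH), a fragment of Church's intuitionistic theory of types (ICTT) for which goal-directed search is complete [13]. Miller's models [12] and the uniform algebras of Amato, DeMarco and Lipton [1] evaluate a goal relative to a program, and explain $D\supset G$ by moving $D$ into that index. The authors of [1] seek a constructive completeness theorem, and leave aside the comparison of this index shift with a true Heyting implication.

In this paper the index is dropped. A formula denotes a set of natural numbers, and an implication denotes the set of algorithms that turn evidence for its premise into evidence for its conclusion. This is Kleene's interpretation [7].

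Completeness for this interpretation cannot be inherited from the ambient logic. Intuitionistic logic is sound for it [14], but Rose found an unprovable realizable propositional formula [22], and Plisko showed that the realizable predicate formulae do not even form an arithmetical set [17].

The positive results known to us are of two kinds. Some concern propositional fragments, notably the negation-free one, and rest on Medvedev's critical implications [11, 4]; see also [20] and [15, §6.10.2]. The others treat predicate logic but change the realizers. Läuchli uses invariant functionals [10], van Oosten uses sheaves of combinatory algebras [16], and Constable and Bickford use λ-terms, which can be applied but not inspected [5]. We know of no earlier completeness theorem for Kleene's own realizers that allows arbitrary nesting of implications and quantifiers.

**Results.** Theorem 4.9 proves completeness, at all finite types, for the goals of Definition 2.1, which include all HOHH queries. Theorem 4.11 proves it for first-order goals and arithmetical instances. Theorem 5.1 admits $\bot$ in place of disjunction in heads. Section 5.2 shows why restrictions are needed, and Theorem 5.4 gives the classification by connectives. Corollary 5.5 shows that Gödel's completeness theorem for these fragments, with the naive notion of truth, is consistent with Church's thesis.

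**Borrowed tools.** We translate between realizers and syntax in the manner of normalization by evaluation [3]. Our term structures are V-complexes [2, 6], combined with the replacement of negative terms by $\top$ from [13]. We also use Henkin witnesses, Veldman's exploding nodes [25] and Post's simple set [21]. The new step is to make the translation work for algorithms that can read the code of their arguments.

## 2 Syntax of the Logic and the Programming Language

### 2.1 The ICTT Calculus

We use ICTT as presented in [1], with finitely many base types, among them $\iota$ and $o$. Terms are identified up to $\beta\eta$-conversion. The quantifiers abbreviate the constants $\Sigma$ and $\Pi$, so that $\Pi t$ may be read as $\forall x.\,t\,x$. We write $\vdash$ for provability and use cut freely [6]. A *signature* $\mathcal L$ is a finite set of non-logical constants, with at least one of each base type.

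A term is *positive* if it contains neither $\supset$ nor $\bot$. The letter $A$ ranges over positive atomic formulae, and $A_r$ over the *rigid* ones, whose head is a constant.

All our constructions may also be read in the *first-order setting*. There, terms and formulae are first-order, without equality, and $\vdash$ is intuitionistic predicate logic.

### 2.2 Programs, Hypotheses and Goals

**Definition 2.1.** *Goals* $G$, *hypotheses* $H$ and *program formulae* $D$ are given by

$$
\begin{aligned}
G&::=\top\mid\bot\mid A\mid G\wedge G\mid G\vee G\mid H\supset G\mid\forall x.G\mid\exists x.G\\
H&::=\top\mid A_r\mid H\wedge H\mid H\vee H\mid G\supset H\mid\forall x.D\mid\exists x.H\\
D&::=\top\mid A_r\mid D\wedge D\mid G\supset D\mid\forall x.D\mid\exists x.D.
\end{aligned}
$$

The *$\bot$-goals* are defined by the first and third lines alone, with $H$ replaced by $D$ in the first and $\bot$ added to the third.

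Thus a hypothesis may conclude a disjunction, but not under one of its own universal quantifiers. Every program formula is a hypothesis, and every positive formula is a goal. It follows that all these classes are closed under substitution of positive terms.

If $P$ is an HOHH program and $G$ an HOHH goal, then $\bigwedge P\supset G$ is a goal in our sense. We need one fact about execution.

**Theorem 2.2** ([13]; [1, Appendix A.3]). *For a finite closed HOHH program $P$ and a closed HOHH goal $G$, there is a successful resolution of $G$ from $P$ if and only if $P\vdash G$.*

## 3 Semantics

We write $a\cdot b$ for the value of the $a$-th partial recursive function at $b$, and $\Lambda b.\,(\ldots)$ for an index supplied by the s-m-n theorem. An assertion $a\cdot b\in Y$ includes that $a\cdot b$ is defined. Tupling $\langle\ldots\rangle$ is bijective, and a tuple is at least as large as its entries. A finite set of numbers is identified with its canonical index, which exceeds its members.

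### 3.1 The Main Obstacles

**Uniformity.** Peirce's law has a realizer under each fixed assignment of sets to its letters. The realizer must therefore be chosen before the interpretation, or must depend effectively on a parameter.

**Freshness.** To extract a proof from a realizer of $H\supset G$, one would like to apply it to a fresh assumption. But a realizer can inspect its argument, guess other assumptions, and diverge on anything that fails to realize $H$. No number is fresh for it.

**Impredicativity and intensionality.** As explained in [1], truth cannot be defined by induction on instances, and $f(p)$ must not entail $f(p\wedge p)$. Following that paper, we keep the carrier of type $o$ distinct from the truth values.

### 3.2 Realizability Structures

**Definition 3.1.** A *realizability structure* for $\mathcal L$ has three components:

1. an extensional typed applicative structure $(\mathsf D_\alpha)$ interpreting all constants, in which every term has a value under every assignment;
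2. for each element, a nonempty set of numbers, its *codes*;
3. a map $d\mapsto|d|$ from $\mathsf D_o$ to subsets of $\mathbb N$, with $|\top|=\mathbb N$, $|\bot|=\varnothing$ and

$$
\begin{aligned}
|d_0\wedge d_1|&=\{\langle a_0,a_1\rangle: a_0\in|d_0|,\ a_1\in|d_1|\},\\
|d_0\vee d_1|&=\{\langle i,a\rangle: i\le1,\ a\in|d_i|\},\\
|d_0\supset d_1|&=\{a: a\cdot b\in|d_1|\text{ for all }b\in|d_0|\},\\
|\Sigma f|&=\{\langle m,a\rangle: a\in|f\,d|\text{ for some }d\text{ with code }m\},\\
|\Pi f|&=\{a: a\cdot m\in|f\,d|\text{ for all }d\text{ and all codes }m\text{ of }d\}.
\end{aligned}
$$

An *evaluator* is an index that computes, from a term and codes for the values of its free variables, a code for the value of the term. We write $|\varphi|_\eta$ for the set of realizers of $\varphi$ under the assignment $\eta$.

In the first-order setting only $\mathsf D_\iota$ is needed, and predicate symbols map tuples of elements to subsets of $\mathbb N$.

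**Definition 3.2.** A closed formula $\varphi$ is *uniformly realizable* if there is a number $e$ such that $e\cdot k\in|\varphi|$ for every structure and every evaluator $k$ of that structure.

The realizer is told how to compute with codes, and nothing about truth values. The notion is close to Plisko's absolute realizability [19].

**Definition 3.3.** An *arithmetical instance* of a first-order sentence $\varphi$ is a sentence $\forall z.\varphi^*(z)$, obtained by replacing function symbols with primitive recursive functions and each predicate symbol $p$ with an arithmetical formula $p^*(z,\vec x)$. We call $\varphi$ *Kleene valid* if all its arithmetical instances are realizable in the sense of [7].

See [18] for variants of this definition. For each $z$, an instance determines a structure on $\mathbb N$, and these structures share an evaluator. So uniformly realizable first-order sentences are Kleene valid.

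### 3.3 Soundness

**Theorem 3.4.** *From a proof of a closed sequent $\Gamma\vdash\varphi$ one can compute a partial recursive function which, given an evaluator of any structure and realizers of $\Gamma$ in it, returns a realizer of $\varphi$.*

*Proof.* This is Nelson's induction on proofs [14]. Treat eigenconstants as variables, and let the function attached to an open sequent also receive codes for its free variables. Superfluous variables can be replaced by closed terms. The propositional rules and cut are realized by pairing, case distinction, abstraction and application. In $\forall_L$ and $\exists_R$, the evaluator supplies a code of the instantiating term. In $\forall_R$ we abstract on the code of the eigenvariable, and in $\exists_L$ we read that code from the given pair. ∎

## 4 Completeness

Adjoin to $\mathcal L$ new constants $c^\alpha_k$, called *parameters*, for each type $\alpha$ and each *index* $k\in\mathbb N$. From now on $t$ and $u$ range over closed positive terms of the enlarged language. Fix a Gödel numbering in which the number of an expression is at least the index of each parameter in it.

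In the first-order setting all parameters have type $\iota$. There we take the numbering of closed terms to be a bijection with $\mathbb N$ under which the function symbols act primitive recursively.

### 4.1 Term Structures

Let $U$ be a set containing infinitely many parameters of each type. An expression is *over $U$* if its parameters belong to $U$.

**Definition 4.1.** A *bound over $U$* assigns a set $T(G)\subseteq\mathbb N$ to each closed positive formula $G$ over $U$, so that $T(\top)=\mathbb N$ and:

- **(B∧)** if $a_i\in T(G_i)$ for $i=0,1$, then $\langle a_0,a_1\rangle\in T(G_0\wedge G_1)$;
- **(B∨)** if $a\in T(G_i)$, then $\langle i,a\rangle\in T(G_0\vee G_1)$;
- **(B∃)** if $t$ is over $U$ and $a\in T(G[t/x])$, then $\langle\ulcorner t\urcorner,a\rangle\in T(\exists x.G)$;
- **(B∀)** if $a\cdot\ulcorner t\urcorner\in T(G[t/x])$ for all $t$ over $U$, then $a\in T(\forall x.G)$.

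**Lemma 4.2.** *Each bound $T$ over $U$ determines a realizability structure $\mathfrak M(U,T)$ with the following properties.*

1. *Each element has exactly one code, and the codes at type $\alpha$ are exactly the numbers $\ulcorner t\urcorner$ with $t$ of type $\alpha$ over $U$. So an assignment $\eta$ determines a substitution $\theta$.*
2. *For each atom $A$ of $\mathcal L$ we have $|A|_\eta\subseteq T(A\theta)$, with equality if $A$ is rigid.*
3. *One number $k_0$, independent of $U$ and $T$, is an evaluator.*

*Proof.* In the first-order setting, take the terms over $U$ as the carrier and let (2) define the predicates. In general, define sets $C_\alpha(t)$ and $\mathsf D_\alpha=\{(t,v): t\text{ over }U,\ v\in C_\alpha(t)\}$ by induction on types:

- $C_o(t)$ is the power set of $T(t)$;
- $C_\alpha(t)$ is a singleton at the other base types;
- $C_{\alpha\to\beta}(t)$ is the set of functions $v$ on $\mathsf D_\alpha$ with $v(u,w)\in C_\beta(t\,u)$ for all $(u,w)$.

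The code of $(t,v)$ is $\ulcorner t\urcorner$, and its application to $(u,w)$ is $(t\,u,v(u,w))$. Each $C_\alpha(t)$ has a member $\tau(t)$, given by $\tau(t)=T(t)$ at type $o$ and by $\tau(t)(u,w)=\tau(t\,u)$ at arrow types. This proves (1). The structure is extensional, since $t\,c=t'c$ for a fresh parameter $c$ implies $t=t'$.

A non-logical constant $c$ denotes $(c,\tau(c))$. For a term $M$, let $M^+$ result from replacing $\bot$ by $\top$ and $\supset$ by $\lambda xy.\top$. A logical constant $\ell$ denotes the pair consisting of $\ell^+$ and the operation prescribed in Definition 3.1, where $|(t,Y)|=Y$. These pairs belong to the carriers. For $\wedge,\vee,\Sigma,\Pi$ this follows from the four closure conditions, and for $\top,\bot,\supset$ from $T(\top)=\mathbb N$.

By induction on $M$, every term has a value with first component $M^+\theta$. For $\lambda x.M$, the second component sends $d$ to the second component of the value of $M$ under $\eta[d/x]$. Since $M^+\theta$ is computable, (3) holds.

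An atom satisfies $A^+=A$, so its value is $(A\theta,Y)$ with $Y\subseteq T(A\theta)$. If it is rigid, then $Y=\tau(A\theta)=T(A\theta)$. ∎

We call the structures $\mathfrak M(U,T)$ *term structures*. In the rest of this section, $U$ contains all parameters.

### 4.2 Names, Witnesses and Contexts

A *block* is a finite set $\Theta$ of closed hypotheses such that:

- with $H_0\wedge H_1$, it contains both conjuncts;
- with $H_0\vee H_1$, it contains some disjunct;
- with $\exists x.H$, it contains $H[c/x]$ for some parameter $c$.

This property is decidable. We regard each number $h=\langle b,i\rangle$ as a *name* for the block $\Theta_h$ whose set of Gödel numbers is $b$. If $b$ does not code a block, put $\Theta_h=\varnothing$. A *context* is a finite set $S$ of names, and $\Theta(S)=\bigcup_{h\in S}\Theta_h$.

**Lemma 4.3** (after Post). *There is an r.e. set $X$ that meets every infinite r.e. set, and such that every block has infinitely many names outside $X$.*

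*Proof.* For each $e$, put into $X$ the first $\langle b,i\rangle$ with $\max(b,i)>2e$ that is enumerated in the $e$-th r.e. set. Then $X$ meets every infinite r.e. set. For $n\ge b$, only the numbers $e<n$ can contribute a name $\langle b,i\rangle$ with $i\le 2n$. So more than $n$ such names lie outside $X$. ∎

**Witnesses.** For a context $S$ and a closed program formula $\exists x.D$, let $s(S,\exists x.D)$ be the parameter of the type of $x$ with index $2\langle S,\ulcorner\exists x.D\urcorner\rangle+1$. We call this parameter $s$ a *witness*, with *base* $S$ and *fact* $D[s/x]$. All other parameters are *plain*.

The witness $s$ *depends on* the parameters of $\Theta(S)$ and of $\exists x.D$, all of which have smaller index. A set of parameters is *closed* if it contains everything on which its witnesses depend. Every finite set has a finite closure.

We define *active* witnesses, together with the sets

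$$
\Gamma(S,K)=\Theta(S)\cup\{\text{facts of the active witnesses in }K\text{ whose base is included in }S\},
$$

by recursion on indices. The witness $s(S,\exists x.D)$ is active if $\Gamma(S,K)\vdash\exists x.D$, where $K$ is the closure of the set of parameters on which it depends. Activity occurs only positively in this definition, so it is r.e.

Let $\Gamma(S)$ be the union of all the sets $\Gamma(S,K)$.

**Lemma 4.4.** *Let $K$ be a finite closed set containing the parameters of $\Theta(S)$, of a finite set of sentences $\Xi$, and of a sentence $\psi$. If $\Gamma(S),\Xi\vdash\psi$, then $\Gamma(S,K),\Xi\vdash\psi$.*

*Proof.* We have $\Gamma(S,K'),\Xi\vdash\psi$ for some finite closed $K'\supseteq K$. If $K'\ne K$, let $s\in K'\setminus K$ have maximal index. Then $K''=K'\setminus\{s\}$ is closed, and it suffices to show that $\Gamma(S,K''),\Xi\vdash\psi$.

This is immediate unless $s=s(S',\exists x.D)$ is active and $S'\subseteq S$. In that case $K''$ includes the closure used to define the activity of $s$, so $\Gamma(S,K'')\vdash\exists x.D$. Moreover, $s$ does not occur in $\Gamma(S,K'')$, $\Xi$, $\psi$ or $\exists x.D$. Its fact can therefore be removed by $\exists$-elimination. ∎

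**Definition 4.5.** A context $S$ is *defective* if there is some $G\supset H$ in $\Theta(S)$ with $\Gamma(S)\vdash G$ and $H\notin\Theta(S)$. It is *exploded* if it meets $X$ or has a defective subset. For closed goals and hypotheses, define:

- $S\Vdash G$ ($S$ *forces* $G$) if $S$ is exploded or $\Gamma(S)\vdash G$;
- $S\rhd H$ if $S$ is exploded, or $H\in\Theta(S)$, or $H$ is a program formula and $\Gamma(S)\vdash H$.

Both relations are r.e. and are preserved when $S$ grows. Forcing respects the introduction rules for $\top,\wedge,\vee$ and $\exists$.

**Lemma 4.6.**

1. *If $S\rhd A_r$, then $S\Vdash A_r$.*
2. *If $S\rhd H_0\wedge H_1$, then $S\rhd H_i$ for both $i$. If $S\rhd H_0\vee H_1$, then $S\rhd H_i$ for some $i$.*
3. *If $S\rhd\forall x.D$, then $S\rhd D[t/x]$ for all $t$. If $S\rhd\exists x.H$, then $S\rhd H[c/x]$ for some parameter $c$.*
4. *If $S\rhd G\supset H$ and $S\Vdash G$, then $S\rhd H$.*
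5. *If $S\Vdash G[t/x]$ for all $t$, then $S\Vdash\forall x.G$.*
6. *If $S\nVdash H\supset G$, then there are infinitely many names $h$ with $H\in\Theta_h$ and $S\cup\{h\}\nVdash G$.*
7. *If $G$ has no parameters and $\varnothing\Vdash G$, then $\vdash G$.*

*Proof.* The empty context is not exploded, so (7) is Lemma 4.4 with $K=\varnothing$. In the other claims we may assume that $S$ is not exploded. Then $S\rhd H$ implies $\Gamma(S)\vdash H$, which gives (1) and the first half of (3).

For members of $\Theta(S)$, claim (2) and the second half of (3) hold by the definition of a block, and (4) holds because $S$ is not defective. For provable program formulae, the claims about $\wedge$ and $\supset$ are elimination rules, and no program formula is a disjunction. Finally, if $\Gamma(S)\vdash\exists x.D$, then $s(S,\exists x.D)$ is active by Lemma 4.4, so its fact belongs to $\Gamma(S)$.

For (5), let $K$ be a finite closed set containing the parameters of $\Theta(S)$ and $G$, and let $c\notin K$ be plain. Lemma 4.4, applied to $K\cup\{c\}$, gives $\Gamma(S,K)\vdash G[c/x]$. Now generalize on $c$.

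For (6), start with $\Theta=\Theta(S)\cup\{H\}$, so that $\Gamma(S),\Theta\nvdash G$. Enlarge $\Theta$ by the following steps for as long as possible, treating each formula at most once:

- for a conjunction in $\Theta$, add both conjuncts;
- for a disjunction in $\Theta$, add a disjunct that leaves $G$ unprovable;
- for $\exists x.H'\in\Theta$, add $H'[c/x]$, where $c$ is plain and outside the closure of the parameters of $\Theta$ and $G$;
- for $G'\supset H'\in\Theta$ with $\Gamma(S),\Theta\vdash G'$, add $H'$.

Each step preserves $\Gamma(S),\Theta\nvdash G$. For the third, use Lemma 4.4 as in (5).

The process terminates. Give height $0$ to $\top$, to atoms and to universal formulae, and let $\wedge,\vee,\exists,\supset$ raise the height by one, ignoring antecedents. Height is invariant under substitution, and treating a formula adds at most two formulae of smaller height. So we end with a block $\Theta$ closed under the fourth step.

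Let $K$ be a finite closed set containing the parameters of $\Theta$ and $G$. Let $h\notin X$ be a name of $\Theta$ that lies in the base of no witness in $K$. By Lemma 4.3 there are infinitely many such names. For $S^+=S\cup\{h\}$ we have $\Gamma(S^+,K)=\Gamma(S,K)\cup\Theta$. So by Lemma 4.4, for $\psi$ with parameters in $K$,

$$
\Gamma(S^+)\vdash\psi\quad\text{implies}\quad\Gamma(S),\Theta\vdash\psi.\tag{$*$}
$$

In particular $\Gamma(S^+)\nvdash G$.

It remains to see that $S^+$ is not exploded. It does not meet $X$, and its subsets omitting $h$ are subsets of $S$. A subset $S'$ containing $h$ has $\Theta(S')=\Theta$ and $\Gamma(S')\subseteq\Gamma(S^+)$. By $(*)$ and closure under the fourth step, $S'$ is not defective. ∎

### 4.3 From Realizers to Proofs

We define two partial recursive functions simultaneously, by the recursion theorem. The first builds a realizer of a closed hypothesis from a context:

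$$
\begin{aligned}
{\uparrow}(\top,S)&=0,\\
{\uparrow}(A_r,S)&=S,\\
{\uparrow}(H_0\wedge H_1,S)&=\langle{\uparrow}(H_0,S),{\uparrow}(H_1,S)\rangle,\\
{\uparrow}(G\supset H,S)&=\Lambda a.\,{\uparrow}(H,\,S\cup{\downarrow}(G,a)),\\
{\uparrow}(\forall x.D,S)&=\Lambda\ulcorner t\urcorner.\,{\uparrow}(D[t/x],S),\\
{\uparrow}(H_0\vee H_1,S)&=\langle i,{\uparrow}(H_i,S)\rangle,\\
{\uparrow}(\exists x.H,S)&=\langle\ulcorner c\urcorner,{\uparrow}(H[c/x],S)\rangle.
\end{aligned}
$$

In the last two lines, $i$ and $c$ are the first found with $S\rhd H_i$ and $S\rhd H[c/x]$ respectively.

The second function extracts a context from a purported realizer of a closed goal. It is undefined at $\bot$, and otherwise:

$$
\begin{aligned}
{\downarrow}(\top,a)&=\varnothing,\\
{\downarrow}(A_r,a)&=a,\\
{\downarrow}(G_0\wedge G_1,\langle a_0,a_1\rangle)&={\downarrow}(G_0,a_0)\cup{\downarrow}(G_1,a_1),\\
{\downarrow}(G_0\vee G_1,\langle i,b\rangle)&={\downarrow}(G_i,b),\\
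{\downarrow}(\exists x.G,\langle\ulcorner t\urcorner,b\rangle)&={\downarrow}(G[t/x],b).
\end{aligned}
$$

To compute ${\downarrow}(\forall x.G,a)$ or ${\downarrow}(H\supset G,a)$, enumerate by dovetailing the corresponding set

$$
N=\bigcup_t{\downarrow}(G[t/x],\,a\cdot\ulcorner t\urcorner)
\qquad\text{or}\qquad
N=\bigcup_{h:\ H\in\Theta_h}\Big({\downarrow}\big(G,\,a\cdot{\uparrow}(H,\{h\})\big)\setminus\{h\}\Big).
$$

Undefined terms contribute nothing. Return the first finite subset of $N$ that is found to force the goal.

Now let $\kappa\in\mathbb N\cup\{\infty\}$ be a *forbidden name*, where $\infty$ forbids nothing. Neither function depends on $\kappa$. For each closed goal, put

$$
T_\kappa(G)=\{a:\ {\downarrow}(G,a)\text{ is defined, omits }\kappa\text{ and forces }G\}.
$$

**Lemma 4.7.** *$T_\kappa(\top)=\mathbb N$, and $T_\kappa$ satisfies (B∧), (B∨), (B∃) and (B∀) for all closed goals. It also satisfies:*

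- **(B⊃)** *if $a\cdot{\uparrow}(H,\{h\})\in T_\kappa(G)$ for all $h\neq\kappa$ with $H\in\Theta_h$, then $a\in T_\kappa(H\supset G)$.*

*Proof.* The claims for $\top,\wedge,\vee,\exists$ follow from monotonicity and the introduction rules.

In the other two cases, it suffices to show that $\kappa\notin N$ and that some finite subset of $N$ forces the goal. The set $N$ is r.e., so if it is infinite it contains some $h\in X$, and $\{h\}$ forces every goal. For the second task we may therefore suppose that $N$ is finite.

*Case (B∀).* Every term of the union is defined and omits $\kappa$. If $N$ is finite, it forces every $G[t/x]$ by monotonicity. Hence it forces $\forall x.G$, by Lemma 4.6(5).

*Case (B⊃).* The terms with $h\ne\kappa$ omit $\kappa$ by assumption. Nothing is known about the computation with $h=\kappa$, but $\kappa$ is deleted from its result. So $\kappa\notin N$.

Suppose $N$ is finite. For each $h\ne\kappa$ with $H\in\Theta_h$, the context ${\downarrow}(G,a\cdot{\uparrow}(H,\{h\}))$ forces $G$ and is included in $N\cup\{h\}$. So $N\cup\{h\}\Vdash G$ for all these $h$, and Lemma 4.6(6) gives $N\Vdash H\supset G$. ∎

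Let $\mathfrak M_\kappa$ be the term structure determined by $T_\kappa$.

**Lemma 4.8.** *Let $G$ be a goal and $H$ a hypothesis of $\mathcal L$, possibly open. Let $\eta$ be an assignment in $\mathfrak M_\kappa$, with associated substitution $\theta$.*

- **(a)** $|G|_\eta\subseteq T_\kappa(G\theta)$.
- **(b)** *If $\kappa\notin S$ and $S\rhd H\theta$, then ${\uparrow}(H\theta,S)\in|H|_\eta$.*

*Proof.* We use simultaneous induction on the open formulae $G$ and $H$. The quantifier cases change only the assignment, so impredicativity causes no difficulty.

*Part (a).* Atoms, rigid or not, are covered by Lemma 4.2(2). The cases $\top$ and $\bot$ are trivial. The cases $\wedge,\vee,\exists,\forall$ follow from Lemma 4.7, using Lemma 4.2(1) for the quantifiers.

Let $a\in|H\supset G|_\eta$, and let $h\ne\kappa$ satisfy $H\theta\in\Theta_h$. By (b), ${\uparrow}(H\theta,\{h\})\in|H|_\eta$. So $a$ sends this number into $|G|_\eta\subseteq T_\kappa(G\theta)$. Now apply (B⊃).

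*Part (b).* The case $\top$ is trivial. For a rigid atom, Lemma 4.6(1) gives $S\in T_\kappa(A_r\theta)=|A_r|_\eta$. The cases $\wedge,\vee,\forall,\exists$ follow from the induction hypothesis and Lemma 4.6(2,3), which also shows that the searches terminate. For $\exists$, assign to $x$ any element with code $\ulcorner c\urcorner$.

For $G\supset H$, let $a\in|G|_\eta$. By (a), $S'=S\cup{\downarrow}(G\theta,a)$ is defined, omits $\kappa$ and forces $G\theta$. Then $S'\rhd H\theta$ by Lemma 4.6(4). Hence ${\uparrow}(H\theta,S')\in|H|_\eta$, as required. ∎

**Theorem 4.9 (Completeness).** *A closed goal of $\mathcal L$, in the sense of Definition 2.1, is uniformly realizable if and only if it is provable. This holds both for ICTT and in the first-order setting.*

*Proof.* One direction is Theorem 3.4. For the other, the structures $\mathfrak M_\kappa$ share an evaluator, so one number $a$ realizes the goal $G$ in all of them. By Lemma 4.8, the context ${\downarrow}(G,a)$ forces $G$ and omits every $\kappa$. It is therefore empty, and Lemma 4.6(7) gives $\vdash G$. ∎

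Together with Theorem 2.2, this gives the result for λProlog.

**Corollary 4.10.** *For a finite closed HOHH program $P$ and a closed HOHH goal $G$, there is a successful resolution of $G$ from $P$ if and only if $\bigwedge P\supset G$ is uniformly realizable.*

### 4.4 Arithmetical Instances

**Theorem 4.11.** *For each first-order signature there is a single substitution $^*$ such that, for every closed first-order goal $G$, the instance $\forall z.G^*(z)$ is realizable if and only if $G$ is provable. In particular, Kleene valid goals are provable.*

*Proof.* Identify closed terms with their Gödel numbers. This interprets the function symbols. Let $\kappa(z)=z\cdot z$ if this is defined, and $\kappa(z)=\infty$ otherwise. Put

$$
p^*(z,\vec x)\ :=\ \exists S.\,\neg\neg\big(\kappa(z)\notin S\ \wedge\ S\Vdash p(\vec x)\big).
$$

The first conjunct is $\Pi^0_1$ and the second is $\Sigma^0_1$, so their conjunction is realizable exactly when it is true. Hence $\langle S,w\rangle$ realizes $p^*(z,\vec t\,)$ exactly when $S\in T_{\kappa(z)}(p(\vec t\,))$. By induction on formulae $\psi$, there are partial recursive maps, independent of $z$, that translate in both directions between realizers of $\psi^*(z)$ and realizers of $\psi$ in $\mathfrak M_{\kappa(z)}$.

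Suppose that $\forall z.G^*(z)$ is realizable. Translating and applying ${\downarrow}$, we obtain a total recursive function $g$ with $g(z)\Vdash G$ and $\kappa(z)\notin g(z)$ for all $z$.

If $G$ were unprovable, no $g(z)$ would be empty, by Lemma 4.6(7). Let $z_0$ be an index of $z\mapsto\min g(z)$. Then $\kappa(z_0)=z_0\cdot z_0\in g(z_0)$, a contradiction. The converse is soundness. ∎

Consequently, de Jongh's theorem holds on first-order goals for every extension of Heyting arithmetic whose theorems are realizable: such a theory proves $\forall z.G^*(z)$ only if $G$ is provable in pure logic. An example is Heyting arithmetic with extended Church's thesis and Markov's principle [24].

## 5 Some alternative models

### 5.1 Falsehood in Heads

An exploded context supplies evidence for every hypothesis, so the preceding models cannot accommodate a hypothesis with head $\bot$. For such hypotheses we build a different bound, directed against a single realizer, and let the domain vary.

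**Theorem 5.1.** *A closed $\bot$-goal of $\mathcal L$ is uniformly realizable if and only if it is provable. This holds both for ICTT and in the first-order setting.*

*Proof.* By soundness, it suffices to derive a contradiction from the assumption that $e$ uniformly realizes an unprovable closed $\bot$-goal $\varphi$.

*Step 1: flattening.* For each occurrence $D$ of a program subformula, take a new predicate constant $q_D$. Put $\hat D=q_D\,\vec x$, where $\vec x$ lists the variables bound above that occurrence. Let $(D\supset G)^\circ=\hat D\supset G^\circ$, and let $^\circ$ commute with the other goal constructors. Let $E$ consist of the universal closures of the following formulae.

| $D$ | Axioms |
|---|---|
| $\top$ | none |
| $A_r$ or $\bot$ | $\hat D\supset D$ |
| $D_0\wedge D_1$ | $\hat D\supset\hat D_0$ and $\hat D\supset\hat D_1$ |
| $G\supset D'$ | $\hat D\wedge G^\circ\supset\hat D'$ |
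| $\forall y.D'$ | $\hat D\supset\hat D'$ |
| $\exists y.D'$ | $\hat D\supset\exists y.\hat D'$ |

By simultaneous induction, $E\vdash\hat D\supset D$ and $E\vdash G\supset G^\circ$. Substituting $\lambda\vec x.D$ for each $q_D$ turns the axioms into theorems and $\varphi^\circ$ into $\varphi$. Therefore $E,\varphi\vdash\varphi^\circ$ and $E\nvdash\varphi^\circ$.

We now work over the enlarged signature. Call a goal *flat* if all its antecedents are rigid atoms. Adding vacuous quantifiers, write the $j$-th axiom as $\forall\vec x.(G_j\supset\exists y.B_j)$, where $G_j$ is flat and $B_j$ is a rigid atom or $\bot$.

*Step 2: records.* A *claim* is a pair $(a,G)$ with $G$ a closed flat goal. A *record* is a number $r=2\langle j,\langle\ulcorner\vec t\,\urcorner\rangle,b\rangle+1$, where $\vec t$ matches the variables of axiom $j$. To it we attach:

- its *witness* $c_r$, the parameter of index $r$ and of the type of $y$;
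- its *premise*, the claim $(b,G_j[\vec t/\vec x])$;
- its *fact*, $B_j[\vec t/\vec x,c_r/y]$.

In this proof, all parameters other than these witnesses are called plain. Let $\varepsilon_j$ be an index that maps the successive arguments $\ulcorner\vec t\,\urcorner,b$ to $\langle\ulcorner c_r\urcorner,r\rangle$.

Theorem 3.4 gives a function for the sequent $E,\varphi\vdash\varphi^\circ$. Let $a_0$ be its value on $k_0$, the $\varepsilon_j$ and $e\cdot k_0$, or $0$ if that value is undefined.

*Step 3: the construction.* We enumerate a set $F$ of *rejected* claims, a set $\Delta$ of sentences, a set $K$ of *admitted* parameters, and a set of *banned* plain parameters. There are stages $0,1,2,\ldots$, each of finite or infinite length. Every stage inherits all that the earlier stages produced.

Fix pairwise disjoint pools of plain parameters, each infinite at every type: one for each stage, and one more as the initial value of $K$. The other sets start empty.

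At each moment there is a current claim $(a,G)$, and we maintain these invariants:

- $E,\Delta\nvdash G$;
- the parameters of $\Delta$ and $G$ belong to $K$;
- the fact of each witness in $K$ belongs to $\Delta$;
- no member of $K$ is banned.

Stage $0$ starts with the claim $(a_0,\varphi^\circ)$, and stage $n+1$ with $(n,\bot)$. The latter is legitimate because $E\cup\Delta$ is an increasing union of consistent sets.

To *admit* a parameter $c$, proceed as follows.

- If $c\in K$, succeed.
- If $c\notin K$ is plain, ban it and end the stage.
- If $c=c_r\notin K$ is a witness, first admit the parameters of the terms of $r$, which have smaller index. Then, if the goal of the premise of $r$ is unprovable from $E,\Delta$, abandon all pending admissions and make that premise the current claim. Otherwise add $c_r$ to $K$ and its fact to $\Delta$, and succeed.

The last addition preserves the first invariant by $\exists$-elimination.

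At each step, put the current claim $(a,G)$ into $F$ and continue according to the form of $G$.

- *$G_0\wedge G_1$, with $a=\langle b_0,b_1\rangle$.* Pass to $(b_i,G_i)$ for an unprovable $G_i$.
- *$G_0\vee G_1$, with $a=\langle i,b\rangle$ and $i\le1$.* Pass to $(b,G_i)$.
- *$\exists x.G'$, with $a=\langle\ulcorner t\urcorner,b\rangle$.* Admit the parameters of $t$. If this succeeds, pass to $(b,G'[t/x])$.
- *$\forall x.G'$.* Take an unbanned $c\notin K$ from the pool of the stage, add it to $K$, and pass to $(a\cdot\ulcorner c\urcorner,G'[c/x])$.
- *$A\supset G'$.* Take an even $h$ with $(h,A)\notin F$, add $A$ to $\Delta$, and pass to $(a\cdot h,G')$.
- *An atom or $\bot$, where $a$ is a record with fact $G$.* Admit $c_a$. This cannot succeed, since success would mean $G\in\Delta$.

If no case applies, or a required application is undefined, the stage ends.

The choices of $c$ and $h$ are always possible. A ban ends its stage, and so does an atomic claim with an even number, so only finitely many of either have occurred. Each step preserves the invariants.

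*Step 4: the model.* After all stages, put $T(G)=\{a:(a,G)\notin F\}$. Then $T(\top)=\mathbb N$ and $T(\bot)=\varnothing$.

Define $U$ by recursion on indices. It contains the unbanned plain parameters, and each witness $c_r$ whose terms are over $U$ and whose premise is not in $F$. By induction on indices, a parameter whose admission ever failed is not in $U$.

Conditions (B∧), (B∨), (B∃) and (B∀) hold for all flat goals. Indeed, if the conclusion of one of them was rejected, the step taken there refutes its assumption. For (B∀), the chosen $c$ belongs to $U$. For (B∃), either $t$ is not over $U$ or the claim $(b,G'[t/x])$ was rejected.

Likewise, suppose $(a,A\supset G')\in F$. The chosen $h$ lies in $T(A)$, since $A$ is provable from then on and is never again the current goal. But $a\cdot h\notin T(G')$.

By Lemma 4.2 and induction on open flat goals, it follows that $|G|_\eta\subseteq T(G\theta)$ in $\mathfrak M(U,T)$.

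Finally, $\varepsilon_j$ realizes axiom $j$. Let $\vec t$ be over $U$, let $b$ realize $G_j$ under an assignment with codes $\ulcorner\vec t\,\urcorner$, and let $r$ be the resulting record. Its premise is not in $F$, so $c_r\in U$. The claim consisting of $r$ and its fact is then not in $F$ either, since otherwise an admission of $c_r$ would have failed. So $r$ realizes $B_j$ when $y$ has code $\ulcorner c_r\urcorner$. (If $B_j=\bot$, this shows that no such $b$ exists.)

By the choice of $a_0$ we obtain $a_0\in|\varphi^\circ|\subseteq T(\varphi^\circ)$. But $(a_0,\varphi^\circ)$ was the first claim rejected. ∎

### 5.2 Why the Restrictions Are Needed

The following examples adapt familiar obstructions: Kleene's tree [8], used against completeness by Kreisel [9]; Markov's principle; and Rose's formula [22].

**Lemma 5.2.**

1. *Some unprovable sentence in $\supset,\vee,\forall$, with function symbols, is uniformly realizable.*
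2. *Some unprovable sentence in $\supset,\bot,\forall$, and some in $\supset,\bot,\exists$, is Kleene valid.*
3. *Some unprovable propositional formula in $\supset,\vee,\bot$ is uniformly realizable.*

*Proof.* (1) Take an infinite decidable binary tree with no recursive branch. Represent strings by terms in a constant $\mathit{nil}$ and unary symbols $f_0,f_1$. Let $P$ be a finite Horn program that proves $\mathit{out}(t)$ for exactly those strings $t$ that lie outside the tree [23]. With new predicates $\mathit{path}$ and $r$, let $\varphi$ be the iterated implication whose conclusion is $r$ and whose premises are the curried clauses of $P$ and

$$
\mathit{path}(\mathit{nil}),\qquad
\forall x.\big(\mathit{path}(x)\supset\mathit{path}(f_0x)\vee\mathit{path}(f_1x)\big),\qquad
\forall x.\big(\mathit{path}(x)\supset\mathit{out}(x)\supset r\big).
$$

This sentence is not even classically valid. Expand the least Herbrand model of $P$ by letting $\mathit{path}$ follow an infinite branch and making $r$ false.

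Given an evaluator and realizers of the premises, iterate the disjunctive one. This computes an infinite binary sequence, together with realizers of $\mathit{path}(t)$ for its initial segments $t$. The sequence is recursive, so some such $t$ lies outside the tree. Find a proof of $\mathit{out}(t)$ from $P$, convert it into a realizer by Theorem 3.4, and apply the last premise.

(2) Consider

$$
\neg\forall x.\neg B(x)\ \supset\ \big(\forall x.((\neg B(x)\supset C)\supset C)\big)\ \supset\ C.
$$

It fails in the two-node Kripke model with domains $\{0\}\subset\{0,1\}$ in which the only forced atoms are $B(1)$ and $C$, at the upper node.

In an arithmetical instance, suppose that both premises are realized, the second by $f$. Then some $B(n_0)$ has a realizer. By the recursion theorem, let $g(n)=(f\cdot n)\cdot(\Lambda w.\,g(n+1))$. Every number realizes $\neg B(n_0)\supset C$, so $g(n_0)$ realizes $C$. If $g(n+1)$ realizes $C$, so does $g(n)$. Hence $g(0)$ realizes $C$.

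For the second sentence, replace the premises by their intuitionistic equivalents $\neg\neg\exists x.B(x)$ and $(\exists x.(\neg B(x)\supset C))\supset C$.

(3) Let $R=\neg p\vee\neg q$. Rose's formula

$$
\big((\neg\neg R\supset R)\supset(\neg\neg R\vee\neg R)\big)\supset(\neg\neg R\vee\neg R)
$$

is unprovable [22]. Given a realizer $a$ of its premise, run the two computations $a\cdot(\Lambda w.\langle i,0\rangle)$, for $i=0,1$, in parallel. If $R$ has a realizer, one of them returns a pair with first entry $0$. If it has none, both return pairs with first entry $1$. Wait for one of these two events, and answer $\langle0,0\rangle$ or $\langle1,0\rangle$ accordingly. ∎

**Remark 5.3.** Neither higher-order restriction can be dropped from Theorem 4.9. With flexible heads, the disjunction $A\vee B$ in example (1) could be written as $\forall Z.((A\supset Z)\supset(B\supset Z)\supset Z)$. With implication inside atoms, we could form $(\forall Z.(Z\supset\mathit{call}\,Z))\supset\mathit{call}\,\varphi$. This follows from $\varphi$, and gives back $\varphi$ when $\lambda Z.Z$ is substituted for $\mathit{call}$.

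### 5.3 The Complete Fragments of Predicate Logic

**Theorem 5.4.** *Let $C\subseteq\{\supset,\wedge,\vee,\bot,\forall,\exists\}$ contain $\supset$ and at least one quantifier. Consider first-order sentences built from $C$, over all signatures, with function symbols allowed.*

1. *All Kleene valid $C$-sentences are provable if and only if $\bot\notin C$ and $\{\vee,\forall\}\not\subseteq C$.*
2. *All uniformly realizable $C$-sentences are provable if and only if $\vee\notin C$, or $C$ contains neither $\forall$ nor $\bot$.*

*Proof.* By induction, a formula without $\vee$ and $\bot$ is both a goal and a program formula. Similarly, a formula without $\forall$ and $\bot$ is both a goal and a hypothesis, and a formula without $\vee$ is a $\bot$-goal. So the conditions are sufficient, by Theorems 4.9, 4.11 and 5.1.

Necessity in (1) follows from Lemma 5.2(1,2), and in (2) from Lemma 5.2(1,3). ∎

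Sufficiency holds in particular for relational signatures. Our counterexample for $\{\vee,\forall\}$ uses function symbols, and we leave the classification for purely relational signatures open.

### 5.4 Completeness for Naive Truth

For a relational first-order sentence $\varphi$, let $\mathrm{Val}(\varphi)$ be the sentence

$$
\forall Y\,\forall\vec Z.\,\big((\exists n.Y(n))\supset\varphi^Y\big)
$$

of second-order Heyting arithmetic (HAS). Here $\vec Z$ replaces the predicate symbols, and the quantifiers of $\varphi$ are relativized to $Y$. This is Tarski's definition of validity for domains of numbers, with no possible worlds.

We use the Kreisel–Troelstra interpretation, in which a number realizes a second-order universal formula if it realizes all its instances. It validates HAS, Church's thesis and Markov's principle [24].

**Corollary 5.5.** *As $\varphi$ ranges over closed relational first-order goals and $\bot$-goals, all instances of*

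$$
\mathrm{Val}(\varphi)\supset\mathrm{Provable}(\ulcorner\varphi\urcorner)
$$

*are realizable. This schema is therefore consistent with HAS, Church's thesis and Markov's principle.*

*Proof.* The realizer searches for a proof of $\varphi$. We must show that a proof exists whenever $\mathrm{Val}(\varphi)$ has a realizer.

Add an individual constant $c$ to the signature, and take any first-order term structure $\mathfrak M(U,T)$. Let $Y(n)$ be realized by $0$ if $n$ codes a term over $U$, and by nothing otherwise. Interpret $\vec Z$ by $T$. The premise $\exists n.Y(n)$ is realized by $\langle\ulcorner c\urcorner,0\rangle$.

By induction on $\varphi$, realizers of $\varphi^Y$ translate to and from realizers of $\varphi$ in $\mathfrak M(U,T)$, by maps independent of $U$ and $T$. So one number realizes $\varphi$ in all term structures. This is all that the proofs of Theorems 4.9 and 5.1 use. ∎

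The schema contradicts classical logic, because Peirce's law is a goal. By Lemma 5.2(3), its extension to all first-order sentences is not realizable.
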